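# Optimal eigenvalue enclosures and stability thresholds for inexact block factorization preconditioners of three-by-three block matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Huang enclosed in a rectangle the eigenvalues of a symmetric double saddle point matrix preconditioned by any of eight inexact block factorizations. Their theorem places three restrictions on the positive definite block approximations. From the same spectral data, and without these restrictions, we determine exactly which numbers can be eigenvalues. The set is described by one scalar equation with constrained parameters, and each of its points is attained by a real system of order 12. We then compute how large the preconditioned Schur complement may be before positive stability can fail, given upper bounds $\bar\mu\ge1$ and $\bar\vartheta$ for the other two preconditioned blocks. This threshold is found in closed form for seven of the preconditioners. For the eighth it is found in closed form unless $2<\bar\mu<8/3$ and $\bar\vartheta>1$, where we determine it within a factor $4/3$.

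**Key words.** double saddle point matrix, preconditioner, eigenvalue, positive stability, Davis–Wielandt shell

**AMS subject classifications.** 65F08, 65F10, 15A18, 15A60

## 1. Introduction

This paper concerns the eigenvalues that arise when a block preconditioner is applied to the system

$$
K\begin{pmatrix}x\\y\\z\end{pmatrix}=b,\qquad K=\begin{pmatrix}A&B^T&0\\B&0&C^T\\0&C&D\end{pmatrix}.\tag{1.1}
$$

Throughout, $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD), $B\in\mathbb R^{m\times n}$ has full row rank, $D\in\mathbb R^{l\times l}$ is symmetric positive semidefinite, and $D+CC^T$ is nonsingular. Then $S=BA^{-1}B^T$ and $D+CS^{-1}C^T$ are SPD, and $K$ is nonsingular. Such systems occur in constrained least squares, incompressible flow and PDE-constrained optimization.

For $D=0$, Huang and Ma [9] analyzed block diagonal preconditioners. Balani Bakrani et al. [2] bounded the real and nonreal eigenvalues for an inexact block triangular preconditioner, and Aslani et al. [1] studied a parameterized block LU preconditioner.

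For general $D$, bounds are known for block diagonal preconditioners [5], an SPD factorized preconditioner [4] and block triangular preconditioners [3, 12]. Several of these papers locate real eigenvalues through the roots of polynomials with parameters. Cai, Ju and Li [6] studied positive stability with exact Schur complements.

The closest work is that of Song and Huang [14], which extends Notay's analysis [13] of two-by-two block matrices. They build eight preconditioners $M$ from SPD approximations $M_A$, $\widehat S$, $\widehat M_S$ of $A$ and the two Schur complements. Let $\bar\mu$ and $\bar\nu$ be the largest eigenvalues of $M_A^{-1}A$ and $\widehat S^{-1}S$. Their main theorem [14, Theorem 4.1] encloses the spectrum of $M^{-1}K$ in a rectangle, provided that

$$
\bar\mu\le2,\qquad\bar\nu\le2,\qquad\bar\mu\bar\nu<2.\tag{1.2}
$$

To our knowledge, this is the best published result for the whole family. We improve it in three ways.

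1. Theorem 4.1 removes (1.2) and gives the exact set of possible eigenvalues. No enclosure that uses the same data and holds in all dimensions can be smaller.
2. Theorem 5.1 gives the critical value of $\bar\nu$ for positive stability, in terms of upper bounds $\bar\mu\ge1$ and $\bar\vartheta$ for the first and last preconditioned blocks. For one preconditioner, in the range $2<\bar\mu<8/3$, $\bar\vartheta>1$, we obtain this value only within a factor $4/3$.
3. Theorem 5.2 gives explicit rectangles without (1.2). It covers four of the preconditioners for every $\widehat M_S$. It covers the other four when $\widehat M_S=D+C\widehat S^{-1}C^T$, the choice made in all experiments of [14].

Our method records both $y^*\Phi y$ and $\|\Phi y\|$ for a Schur complement term $\Phi$ that depends on the eigenvalue. These quantities form the Davis–Wielandt shell [7, 15], whose use in exact singularity criteria is known [11, 16]. The new ingredient is the computation of all shells compatible with the data (Lemma 3.1). Scalar model problems alone would give a false enclosure (Example 6.3).

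A star denotes the conjugate transpose, also for scalars, while bars mark upper and lower bounds. The norm is Euclidean, and $\preceq$ is the order of Hermitian matrices. We put $a_+=\max\{a,0\}$ and read $a/0$ as $\infty$ for $a>0$. A matrix is *positive stable* if all its eigenvalues have positive real part.

Section 2 reduces the eigenvalue problem, and Section 3 proves three lemmas. The exact region is derived in Section 4 and the closed-form results in Section 5. Section 6 gives examples, and Section 7 concludes.

## 2. The general form of preconditioners

The preconditioners of [14] are

$$
M=\begin{pmatrix}I&0&0\\BY_A&I&0\\0&-CW_S&I\end{pmatrix}
\begin{pmatrix}M_A&0&0\\0&-\widehat S&0\\0&0&\widehat M_S\end{pmatrix}
\begin{pmatrix}I&Z_AB^T&0\\0&I&-W_SC^T\\0&0&I\end{pmatrix},\tag{2.1}
$$

where $Y_A=\epsilon_1M_A^{-1}$, $Z_A=\epsilon_2M_A^{-1}$, $W_S=w\widehat S^{-1}$ and $\epsilon_1,\epsilon_2,w\in\{0,1\}$. Put $k=\epsilon_1+\epsilon_2$. Table 1 lists the names used in [14] and defines a function $\gamma$.

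**Table 1.** The eight preconditioners.

| $k$ | $\gamma(\mu)$ | $w=0$ | $w=1$ |
|---|---|---|---|
| $0$ | $0$ | $M_d$ | $M_{f_2}$ |
| $1$ | $\mu$ | $M_{ut},M_{lt}$ | $M_{f_3},M_{f_4}$ |
| $2$ | $\mu(2-\mu)$ | $M_{f_1}$ | $M_{f_5}$ |

Choose an orthogonal $X$ such that $\Lambda=X^TM_A^{-1/2}AM_A^{-1/2}X$ is diagonal, and set

$$
G=\widehat S^{-1/2}BM_A^{-1/2}X\Lambda^{-1/2},\quad H=\widehat M_S^{-1/2}C\widehat S^{-1/2},\quad \widehat D=\widehat M_S^{-1/2}D\widehat M_S^{-1/2}.
$$

Congruence with $\operatorname{diag}(M_A^{-1/2}X,\widehat S^{-1/2},\widehat M_S^{-1/2})$ turns $K-\lambda M$ into

$$
\begin{pmatrix}
\Lambda-\lambda I&(1-\epsilon_2\lambda)\Lambda^{1/2}G^*&0\\
(1-\epsilon_1\lambda)G\Lambda^{1/2}&\lambda I-\epsilon_1\epsilon_2\lambda G\Lambda G^*&qH^*\\
0&qH&\widehat D+w\lambda HH^*-\lambda I
\end{pmatrix},\qquad q=1-w\lambda.\tag{2.2}
$$

We call $(\Lambda,G,H,\widehat D)$ a *problem*. Its eigenvalues are those of the pencil (2.2), that is, of $M^{-1}K$. Conversely, suppose that $\Lambda$ is positive diagonal, $G$ has full row rank, $\widehat D\succeq0$ and $\widehat D+HH^*\succ0$. Every real quadruple of this kind is a problem, as one sees by taking $M_A$, $\widehat S$, $\widehat M_S$ to be identities.

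The *data* consist of a nonempty compact set $\mathcal M\subset(0,\infty)$ and four intervals

$$
[\underline\nu,\bar\nu],\ [\underline\vartheta,\bar\vartheta]\subset(0,\infty),\qquad[\underline\tau,\bar\tau],\ [\underline\omega,\bar\omega]\subset[0,\infty).
$$

We assume that the polygon

$$
\mathcal P=\{(\tau,\omega):\ \underline\tau\le\tau\le\bar\tau,\ \ \underline\omega\le\omega\le\bar\omega,\ \ \underline\vartheta\le\tau+\omega\le\bar\vartheta\}
$$

is nonempty. A problem is *admissible* if the following spectral inclusions hold.

| Matrix | Similar to | Spectrum contained in |
|---|---|---|
| $\Lambda$ | $M_A^{-1}A$ | $\mathcal M$ |
| $GG^*$ | $\widehat S^{-1}S$ | $[\underline\nu,\bar\nu]$ |
| $\widehat D$ | $\widehat M_S^{-1}D$ | $[\underline\tau,\bar\tau]$ |
| $HH^*$ | $\widehat M_S^{-1}C\widehat S^{-1}C^T$ | $[\underline\omega,\bar\omega]$ |
| $\widehat D+HH^*$ | $\widehat M_S^{-1}(D+C\widehat S^{-1}C^T)$ | $[\underline\vartheta,\bar\vartheta]$ |

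The *tight data* of a problem are the spectrum of $\Lambda$ and the smallest such intervals. The rectangle of [14] is a function of the tight data.

We also allow complex $G$, $H$ and Hermitian $\widehat D$. This introduces no new eigenvalues. Indeed, replace each of the four matrices $Z$ by $\left(\begin{smallmatrix}\operatorname{Re}Z&-\operatorname{Im}Z\\ \operatorname{Im}Z&\operatorname{Re}Z\end{smallmatrix}\right)$. The resulting real problem is unitarily equivalent, block by block, to the direct sum of the complex problem and its complex conjugate. It has the same tight data and retains every eigenvalue.

For $\lambda$ outside the spectrum of $\Lambda$, define

$$
f_\lambda(\mu)=\frac{\mu-\gamma(\mu)\lambda}{\mu-\lambda}=\gamma(\mu)+\frac{\mu(1-\gamma(\mu))}{\mu-\lambda},\qquad\Phi=Gf_\lambda(\Lambda)G^*.\tag{2.3}
$$

**Theorem 2.1.** *A number $\lambda$ outside the spectrum of $\Lambda$ is an eigenvalue of the problem if and only if some $(y,z)\ne0$ satisfies*

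$$
(\Phi-\lambda I)y=qH^*z,\qquad qHy=(\lambda I-\widehat D-w\lambda HH^*)z.\tag{2.4}
$$

*Proof.* Since $\gamma(\mu)=k\mu-\epsilon_1\epsilon_2\mu^2$, we have

$$
\epsilon_1\epsilon_2\lambda\mu+\frac{(1-\epsilon_1\lambda)(1-\epsilon_2\lambda)\mu}{\mu-\lambda}=f_\lambda(\mu).
$$

Eliminating the first block of (2.2) therefore changes the middle block to $\lambda I-\Phi$. The two remaining block equations are (2.4). ∎

## 3. Lemmas and the shell of the Schur complement

For $\lambda\notin\mathcal M$, let $\Sigma(\lambda)$ be the set of pairs $(\alpha,\beta)$ such that

$$
\alpha=\nu a,\qquad0\le\beta\le|a|\sqrt{(\bar\nu-\nu)(\nu-\xi)}+\sigma\sqrt{\bar\nu\xi}.\tag{3.1}
$$

Here $\underline\nu\le\xi\le\nu\le\bar\nu$, and

$$
a=\sum_j\pi_jf_\lambda(\mu_j),\qquad\sigma=\Big(\sum_j\pi_j|f_\lambda(\mu_j)-a|^2\Big)^{1/2}\tag{3.2}
$$

for some three points $\mu_1,\mu_2,\mu_3\in\mathcal M$ and weights $\pi_1,\pi_2,\pi_3\ge0$ with sum $1$.

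**Lemma 3.1.** *Let $\lambda\notin\mathcal M$. Let $\Lambda$ and $G$ range over matrices of all sizes such that $\Lambda$ has its spectrum in $\mathcal M$ and $\underline\nu I\preceq GG^*\preceq\bar\nu I$, and let $y$ range over unit vectors. Then the pairs*

$$
\alpha=y^*\Phi y,\qquad\beta=\|\Phi y-\alpha y\|
$$

*form exactly the set $\Sigma(\lambda)$. Each pair occurs with $G\in\mathbb C^{2\times3}$ and $y=e_1$.*

*Proof.* Let $\Lambda=\operatorname{diag}(\mu_j)$. Put $g=G^*y$, $\nu=\|g\|^2$ and $\pi_j=|g_j|^2/\nu$, and define $a,\sigma$ by (3.2) with $n$ terms. Then

$$
f_\lambda(\Lambda)g=ag+r,\qquad r\perp g,\qquad\|r\|=\sigma\sqrt\nu,\qquad\alpha=\nu a.\tag{3.3}
$$

If $\beta=0$, then (3.1) holds with $\xi=\nu$. Otherwise put $y'=(\Phi y-\alpha y)/\beta$, a unit vector orthogonal to $y$. Let $h=G^*y'$ and $b=|h^*g|$, and let $d$ be the norm of the component of $h$ orthogonal to $g$. By (3.3),

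$$
\beta=h^*f_\lambda(\Lambda)g\le|a|b+\sigma\sqrt\nu\,d.
$$

The Gram matrix of $g,h$ is a compression of $GG^*$ with first diagonal entry $\nu$. Its eigenvalues $\xi,\xi'$ thus satisfy $\underline\nu\le\xi\le\nu\le\xi'\le\bar\nu$. Evaluating its characteristic polynomial at $0$ and at $\nu$ gives

$$
\nu d^2=\xi\xi',\qquad b^2=(\xi'-\nu)(\nu-\xi).
$$

As $\xi'\le\bar\nu$, we obtain (3.1).

To reduce to three points, keep $a$ fixed and maximize the linear function $\sigma^2$ over the weights $\pi\ge0$ with $\sum\pi_j=1$ and $\sum\pi_jf_\lambda(\mu_j)=a$. These are three real equations, so a maximizing vertex has at most three nonzero weights. Increasing $\sigma$ preserves (3.1).

Conversely, take parameters as in (3.1) and (3.2). Put $\Lambda=\operatorname{diag}(\mu_1,\mu_2,\mu_3)$ and $g_j=\sqrt{\nu\pi_j}$, and define $r$ by (3.3). For a unit vector $e\perp g$, let

$$
b=\sqrt{(\bar\nu-\nu)(\nu-\xi)},\quad d=\sqrt{\bar\nu\xi/\nu},\quad h=\frac b\nu g+de,\quad G^*=(g\ \ h).
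$$

The matrix $GG^*$ has trace $\bar\nu+\xi$ and determinant $\bar\nu\xi$, so its eigenvalues are $\xi$ and $\bar\nu$. The vector $y=e_1$ gives the pair $(\nu a,\,|ab+d\,e^*r|)$.

For a suitable $e$, the second entry equals the upper bound in (3.1). Now increase $\xi$ to $\nu$, which makes $b=0$. Then move $e$ along the unit sphere of the two-dimensional space $g^\perp$ until $e\perp r$. The first entry stays fixed and the second passes continuously to $0$, so every $\beta$ allowed by (3.1) occurs. ∎

The next two lemmas concern the imaginary axis. In both, $\lambda=\mathrm is$ with real $s\ne0$, and we write

$$
t=s^2,\qquad u=\Phi y,\qquad y^*u=R+\mathrm isJ\quad(R,J\in\mathbb R),\qquad Q=\|f_\lambda(\Lambda)G^*y\|^2.
$$

**Lemma 3.2.** *Let $\Lambda\preceq\bar\mu I$, $GG^*\preceq\bar\nu I$ and $y\ne0$. Then $Q>0$, $\|u\|^2\le\bar\nu Q$, and the following hold.*

(i) *If $k=0$, then $Q=R\le\bar\mu J$.*

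(ii) *If $k=1$, then $Q=R-tJ$ and $R\ge\dfrac{t+\bar\mu}{\bar\mu(1+t)}\,Q$.*

(iii) *If $k=2$, then $J\ge0$ and $Q\le R+t(\bar\mu-2)J$.*

(iv) *If $R\le0$, then $k=2$, $\bar\mu>2$, $t\ge\bar\mu/(\bar\mu-2)$ and $J\le\bar\nu(\bar\mu-2)\|y\|^2$.*

*Proof.* The bound on $\|u\|$ follows from $\|G\|^2\le\bar\nu$. Put $g=G^*y\neq0$, $\gamma_j=\gamma(\mu_j)$ and $d_j=|g_j|^2/(\mu_j^2+t)$. By (2.3),

$$
R=\sum(\mu_j^2+\gamma_jt)d_j,\qquad J=\sum\mu_j(1-\gamma_j)d_j,\qquad Q=\sum(\mu_j^2+\gamma_j^2t)d_j>0.
$$

Statements (i)–(iii) follow term by term. For (iii), use $1-\gamma_j=(1-\mu_j)^2$ and $\gamma_j^2-\gamma_j=(\mu_j-2)\mu_j(1-\gamma_j)$.

If $R\le0$, then $\mu_j^2+\gamma_jt\le0$ for some $j$. This forces $k=2$, $\mu_j>2$ and

$$
t\ge\frac{\mu_j}{\mu_j-2}\ge t_*:=\frac{\bar\mu}{\bar\mu-2}.
$$

Let $\psi(\mu)=\mu(\mu-1)^2/(\mu^2+t_*)$. On $(0,1]$ we have $\psi\le1/t_*<\bar\mu-2$. On $(1,\infty)$ its logarithmic derivative is positive, and $\psi(\bar\mu)=\bar\mu-2$. Hence $J\le\sum\psi(\mu_j)|g_j|^2\le(\bar\mu-2)\bar\nu\|y\|^2$. ∎

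**Lemma 3.3.** *Let $\widehat D+HH^*\preceq\bar\vartheta I$, and let $(y,z)\ne0$ solve (2.4) with $\lambda=\mathrm is$. Then $y\ne0$, and the following hold.*

(i) *If $w=0$ or $z=0$, then $R\le0$ and $J\ge\big(1-(1-w)\bar\vartheta/t\big)\|y\|^2$.*

(ii) *Let $w=1$ and $\|z\|=1$. Put $\tau=z^*\widehat Dz$, $\vartheta=\tau+\|H^*z\|^2$, $c=\vartheta-1$, and*

$$
R_0=\frac{2ct}{1+t},\qquad J_0=\frac{c(\vartheta-t)}{\vartheta(1+t)}.
$$

*Then*

$$
R=R_0-\tau,\qquad\|y\|^2=J+R-c,\qquad\|u\|^2=t+\vartheta+R+tJ,\tag{3.4}
$$

$$
J\ge J_0+\frac{\tau}{1+t},\qquad 1+J_0=\frac{\vartheta^2+t}{\vartheta(1+t)}>0.\tag{3.5}
$$

*Proof.* If $y=0$, then $H^*z=0$ and $\widehat Dz=\mathrm isz$ with $z\neq0$, which is impossible. If $z=0$, then $u=\mathrm isy$, and (i) is clear. So let $\|z\|=1$, $\tau=z^*\widehat Dz$, $v=H^*z$ and $\omega=\|v\|^2$.

For $w=0$, (2.4) gives $u=\mathrm isy+v$ and $v^*y=\mathrm is-\tau$. Thus $R=-\tau$ and $J=\|y\|^2-1$. The Cauchy–Schwarz inequality gives $t\le\bar\vartheta\|y\|^2$, which proves (i).

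For $w=1$, put $p=y-v$. Then (2.4) gives

$$
u=\lambda p+v,\qquad v^*p=\frac{\lambda-\vartheta}{1-\lambda}=-\frac{t+\vartheta+\mathrm isc}{1+t}.\tag{3.6}
$$

Since $u-y=(\lambda-1)p$, we get $y^*u=\|y\|^2+(\lambda-1)\|p\|^2+\vartheta-\lambda$. Hence $J=\|p\|^2-1$ and $R=\|y\|^2-J+c$. Expanding $\|p+v\|^2$ and $\|\lambda p+v\|^2$ by (3.6) yields the other two identities in (3.4).

Finally, $\omega\|p\|^2\ge|v^*p|^2=(\vartheta^2+t)/(1+t)$. So $\omega>0$, and $1/\omega\ge1/\vartheta+\tau/\vartheta^2$ gives (3.5). ∎

## 4. Eigenvalue analysis of the preconditioned matrix $M^{-1}K$

Let $\Omega$ consist of $\mathcal M$ together with all $\lambda\notin\mathcal M$ that satisfy

$$
\omega(1-w\lambda)^2(\alpha-\lambda)^*=\big(|\alpha-\lambda|^2+\beta^2\big)\big((1-w\omega)\lambda-\tau\big)\tag{4.1}
$$

for some $(\alpha,\beta)\in\Sigma(\lambda)$ and $(\tau,\omega)\in\mathcal P$.

**Theorem 4.1.** *Fix any of the eight preconditioners (2.1) and any data as in Section 2.*

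(i) *Every eigenvalue of every admissible problem lies in $\Omega$.*

(ii) *Every point of $\Omega$ is an eigenvalue of a real admissible problem with $(n,m,l)=(6,4,2)$.*

(iii) *The set $\Omega$ is compact.*

*Proof.* Write $\ell=(1-w\omega)\lambda-\tau$.

(i) Let $\lambda\notin\mathcal M$ be an eigenvalue, and take $(y,z)$ from Theorem 2.1. If $y\ne0$, scale the pair so that $\|y\|=1$, and let $(\alpha,\beta)\in\Sigma(\lambda)$ be as in Lemma 3.1. The vector $r=(\Phi-\lambda I)y$ then satisfies

$$
r^*y=(\alpha-\lambda)^*,\qquad\|r\|^2=|\alpha-\lambda|^2+\beta^2.\tag{4.2}
$$

If $z\ne0$, put $v=H^*z$, $\tau=z^*\widehat Dz/\|z\|^2$ and $\omega=\|v\|^2/\|z\|^2$. Then $(\tau,\omega)\in\mathcal P$, and (2.4) gives

$$
(\Phi-\lambda I)y=qv,\qquad q\,v^*y=\ell\|z\|^2.\tag{4.3}
$$

**Case I:** $z=0$. Then $r=0$, and both sides of (4.1) vanish for any point of $\mathcal P$.

**Case II:** $y=0$. By (4.3), $q\omega=0$ and $\ell=0$. Both sides of (4.1) vanish for any point of $\Sigma(\lambda)$.

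**Case III:** $y\ne0$ and $z\ne0$. By (4.3),

$$
\omega q^2r^*y=\omega|q|^2q\,v^*y=\omega|q|^2\|z\|^2\ell=\|r\|^2\ell.
$$

In view of (4.2), this is (4.1).

(ii) By Section 2, it suffices to construct a complex problem with $(n,m,l)=(3,2,1)$. We take $\widehat D=\tau$ and a row vector $H$ with $\|H\|^2=\omega$, where $(\tau,\omega)\in\mathcal P$. The last three admissibility conditions then hold.

If $\lambda\in\mathcal M$, take $\Lambda=\lambda I_3$ and $G=\sqrt{\bar\nu}\,(I_2\ \ 0)$. Then $(e_3,0,0)$ is a null vector of (2.2).

If $\lambda\notin\mathcal M$, take parameters satisfying (4.1). Realize $(\alpha,\beta)$ by Lemma 3.1 and put $r=(\Phi-\lambda I)e_1$. Then (4.1) reads $\omega q^2r^*e_1=\|r\|^2\ell$. We solve (2.4) as follows.

- If $r=0$, take $H=\sqrt\omega\,e_2^*$ and $(y,z)=(e_1,0)$.
- If $r\ne0$ and $q\omega=0$, then $\ell=0$. Take $H=\sqrt\omega\,e_2^*$ and $(y,z)=(0,1)$.
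- Otherwise take $H=\sqrt\omega\,r^*/\|r\|$, $y=e_1$ and $z=\|r\|/(q\sqrt\omega)$. The first equation of (2.4) holds by construction, and the second is (4.1).

(iii) We have shown that $\Omega$ is the union of the spectra of the admissible complex problems of size $(3,2,1)$. These problems form a compact set on which $M^{-1}K$ is continuous. ∎

**Corollary 4.2.** *Let $\Omega$ be formed from the tight data of a problem. Any eigenvalue enclosure that depends only on the tight data, and is valid in all dimensions, contains $\Omega$. This applies in particular to the rectangle of [14, Theorem 4.1] under the hypotheses of that theorem.*

*Proof.* Given $\lambda\in\Omega$, form the blockwise direct sum of the given problem and the one from Theorem 4.1(ii). The sum has the same tight data and has $\lambda$ as an eigenvalue. The assumption of [14] that $D$ is SPD or $C$ has full row rank is also preserved, since it says that $\underline\tau>0$ or $\underline\omega>0$. ∎

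On the real axis the description simplifies. For $\mu\in\mathcal M$, $\nu\in[\underline\nu,\bar\nu]$ and $(\tau,\omega)\in\mathcal P$, put

$$
\begin{aligned}
p_2(\lambda)&=\lambda^2-(\mu+\nu\gamma(\mu))\lambda+\mu\nu=(\mu-\lambda)(\nu f_\lambda(\mu)-\lambda),\\
p_3(\lambda)&=\big((1-w\omega)\lambda-\tau\big)p_2(\lambda)+\omega(1-w\lambda)^2(\lambda-\mu).
\end{aligned}\tag{4.4}
$$

By (2.2), $p_3$ is the characteristic polynomial of the *scalar problem* $(\mu,\sqrt\nu,\sqrt\omega,\tau)$.

**Corollary 4.3.** *All roots of the polynomials (4.4) lie in $\Omega$. If $\mathcal M$ is an interval, every real point of $\Omega\setminus\mathcal M$ is such a root.*

*Proof.* A root outside $\mathcal M$ satisfies (4.1) with $\alpha=\nu f_\lambda(\mu)$ and $\beta=0$.

Conversely, let $\lambda\in\Omega\setminus\mathcal M$ be real. The numbers $\nu f_\lambda(\mu)$ fill an interval $\mathcal I$. If $\lambda\in\mathcal I$, then $\lambda$ is a root of some $p_2$. Otherwise realize the pair in (4.1) by $\Phi$ and $y$. The matrix $\Phi$ is Hermitian, and by Lemma 3.1 its spectrum lies in $\mathcal I$. So $T=\Phi-\lambda I$ is definite, and

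$$
\frac{|\alpha-\lambda|^2+\beta^2}{\alpha-\lambda}=\frac{y^*T^2y}{y^*Ty}
$$

is a convex combination of eigenvalues of $T$. It therefore equals $\nu f_\lambda(\mu)-\lambda$ for some $\mu,\nu$, and (4.1) becomes $p_3(\lambda)=0$. ∎

## 5. The eight inexact block factorization preconditioners

We first determine how far (1.2) can be relaxed while keeping the spectrum in the right half-plane. Let $\mathcal C(\bar\mu,\bar\nu,\bar\vartheta)$ be the class of all problems with

$$
\Lambda\preceq\bar\mu I,\qquad GG^*\preceq\bar\nu I,\qquad\widehat D+HH^*\preceq\bar\vartheta I.
$$

Let $\nu_*$ be the supremum of those $\bar\nu>0$ for which $M^{-1}K$ is positive stable throughout this class. We set $\nu_*=0$ if there is no such $\bar\nu$. For $\bar\vartheta>1$, put

$$
t_0=\max\left\{\frac{\bar\mu\bar\vartheta}{\bar\mu+2\bar\vartheta},\ \sqrt{\frac{\bar\mu\bar\vartheta}{\bar\mu+2\bar\vartheta-2}}\right\},
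$$

and let $t_1$ be the positive root of $t^2-(2\bar\mu\bar\vartheta-\bar\mu-\bar\vartheta)t-\bar\mu\bar\vartheta$.

**Theorem 5.1.** *Let $\bar\mu\ge1$ and $\bar\vartheta>0$. In the ranges listed in Table 2, $\nu_*$ has the value given there. In the one remaining case, $M_{f_5}$ with $2<\bar\mu<8/3$ and $\bar\vartheta>1$, we have $\frac34\nu_5\le\nu_*\le\nu_5$.*

**Table 2.** The stability threshold.

| Preconditioner | Range | $\nu_*$ |
|---|---|---|
| $M_d,M_{ut},M_{lt}$ | all | $\infty$ |
| $M_{f_1}$ | all | $\left(\dfrac1{(\bar\mu-2)_+}-\dfrac{\bar\vartheta}{\bar\mu}\right)_+$ |
| $M_{f_2},M_{f_3},M_{f_4}$ | $\bar\vartheta\le1$ | $\infty$ |
| $M_{f_2}$ | $\bar\vartheta>1$ | $1+\dfrac{t_0}{\bar\mu}+\dfrac{(t_0+1)(t_0+\bar\vartheta)}{2(\bar\vartheta-1)t_0}$ |
| $M_{f_3},M_{f_4}$ | $\bar\vartheta>1$ | $\dfrac{\bar\vartheta(1+2\bar\mu)-t_1}{\bar\mu(\bar\vartheta-1)}$ |
| $M_{f_5}$ | $\bar\mu\le2$, or $\bar\mu\ge\frac83$, or $\bar\vartheta\le1$ | $\nu_5:=\min\left\{\dfrac1{(\bar\mu-2)_+},\dfrac{2\bar\vartheta}{(\bar\vartheta-1)_+}\right\}$ |

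*Proof.* **Lower bounds.** Let $L$ be the tabulated value, or $\frac34\nu_5$ in the remaining case. We claim that if a problem in the class has an eigenvalue $\mathrm is\ne0$, then $\bar\nu\ge L$.

The claim implies $\nu_*\ge L$. Indeed, let $\bar\nu<L$. Since $K$ is nonsingular, no problem in the class then has an eigenvalue on the imaginary axis. As $\bar\mu\ge1$, the path

$$
\big(\theta\Lambda+(1-\theta)I,\ G,\ \sqrt\theta H,\ \widehat D+(1-\theta)HH^*\big),\qquad0\le\theta\le1,
$$

stays in the class. At $\theta=0$, every eigenvalue is $1$, an eigenvalue of $\widehat D+HH^*$, or a root of $p_2$ with $\mu=1$ and $\nu>0$. All of these have positive real part. By continuity, the same holds at $\theta=1$.

To prove the claim, take a solution of (2.4), scaled so that $\|z\|=1$ if $z\ne0$. We use the notation of Lemmas 3.2 and 3.3.

**Case I:** $R\le0$. Lemma 3.2(iv) gives $k=2$, $\bar\mu>2$ and $t\ge\bar\mu/(\bar\mu-2)>1$.

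Suppose that $w=1$ and $z\ne0$. By (3.4),

$$
\|y\|^2-J=R-c=c\,\frac{t-1}{t+1}-\tau.
$$

The middle expression is nonpositive if $c\ge0$, and the last one is if $c<0$. So the lower bound for $J$ in Lemma 3.3(i) holds here too. Comparing that bound with Lemma 3.2(iv), we obtain

$$
\bar\nu\ge\frac1{\bar\mu-2}-(1-w)\frac{\bar\vartheta}{\bar\mu},
$$

and hence $\bar\nu\ge L$.

In the other cases $R>0$. By Lemma 3.3, this forces $w=1$, $z\ne0$, $1<\vartheta\le\bar\vartheta$ and $R\le R_0$.

**Case II:** $R>0$ and $k=0$. From $\|u\|^2\le\bar\nu R$ and (3.4), we get $\bar\nu\ge1+(t+\vartheta+tJ)/R$. Inserting first $J\ge J_0$ and then $J\ge R/\bar\mu$ gives

$$
\bar\nu\ge E_0(t):=1+\frac\vartheta c+\frac1{2c}\Big(\frac\vartheta t+\frac t\vartheta\Big),\qquad
\bar\nu\ge F_0(t):=1+\frac t{\bar\mu}+\frac{(t+1)(t+\vartheta)}{2ct}.\tag{5.1}
$$

Both expressions decrease with $\vartheta$, so we may replace $\vartheta$ by $\bar\vartheta$ and $c$ by $\bar\vartheta-1$. The difference

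$$
F_0-E_0=\frac t{\bar\mu}+\frac t{2\bar\vartheta}-\frac12
$$

vanishes at $t_c=\bar\mu\bar\vartheta/(\bar\mu+2\bar\vartheta)<\bar\vartheta$. Since $E_0$ decreases on $(0,t_c]$, we obtain $\bar\nu\ge\min_{t\ge t_c}F_0(t)$. The function $F_0$ is convex, and its stationary point satisfies $t^2=\bar\mu\bar\vartheta/(\bar\mu+2\bar\vartheta-2)$. The minimum is therefore $F_0(t_0)=L$.

**Case III:** $R>0$ and $k=1$. Write $\mu=\bar\mu$. By (3.4) and Lemma 3.2(ii), $\|u\|^2=t+\vartheta+2R-Q$. Hence

$$
\bar\nu\ge\frac RQ\Big(\frac{t+\vartheta}R+2\Big)-1\ge F_1(t):=\frac{(t+\mu)(t+\vartheta)}{2\mu ct}+\frac{2(t+\mu)}{\mu(1+t)}-1.
$$

For a second bound, define

$$
E_1(t):=\frac{t+\vartheta+R_0+tJ_0}{R_0-tJ_0}=\frac{t+\vartheta}{ct}+\frac{4\vartheta}{t+\vartheta}\ge\frac4{1+t}.
$$

By (3.4) and (3.5),

$$
\|u\|^2-E_1Q=(1-E_1)(R-R_0)+(1+E_1)t(J-J_0)\ge\frac{\tau}{1+t}\big((1+2t)E_1-1\big)\ge0.
$$

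Thus $\bar\nu\ge E_1(t)$ as well.

Put $\delta=2\mu\vartheta-\mu-\vartheta$, and let $T>0$ solve $T-\mu\vartheta/T=\delta$. Two equivalent forms of this equation are

$$
(T+\mu)(T+\vartheta)=2\mu\vartheta(1+T),\qquad(T-\mu)(T+\vartheta)=2\mu cT.
$$

They show that $T>\mu$ and that

$$
F_1(T)=E_1(T)=\frac{2\mu}{T-\mu}+\frac{2(T+\mu)}{\mu(T+1)}.\tag{5.2}
$$

The second form also gives

$$
\mu cE_1(T)=\mu+2\vartheta-\frac{\mu\vartheta}T=\vartheta(1+2\mu)-T.\tag{5.3}
$$

The function $E_1$ is decreasing. The function $F_1$ is increasing for $t\ge T$, because there

$$
2\mu ct\,F_1'(t)=t-\frac{\mu\vartheta}t-\frac{4t}{(1+t)^2}\,c(\mu-1)\ge\delta-c(\mu-1)=\mu\vartheta-1>0.
$$

So $\bar\nu\ge E_1(T)$, whatever the value of $t$. Since $\mu\ge1$, the root $T$ increases with $\vartheta$, and the right side of (5.2) decreases with $T$. We may therefore replace $\vartheta$ by $\bar\vartheta$, and (5.3) gives $\bar\nu\ge L$.

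**Case IV:** $R>0$ and $k=2$. If $\bar\mu\le2$, then $Q\le R$ by Lemma 3.2(iii). The first bound in (5.1) follows as before, and

$$
\bar\nu\ge E_0(t)\ge\frac{2\vartheta}{\vartheta-1}\ge\frac{2\bar\vartheta}{\bar\vartheta-1}=L.
$$

If $\bar\mu>2$ and $\bar\nu(\bar\mu-2)<1$, Lemma 3.2(iii) gives $\|u\|^2\le\bar\nu R+tJ$. By (3.4),

$$
\bar\nu\ge1+\frac{(t+1)(t+\vartheta)}{2ct}\ge1+\frac{(1+\sqrt\vartheta)^2}{2c}>\frac{3\vartheta}{2c}.
$$

Thus, whenever $\bar\mu>2$,

$$
\bar\nu\ge\min\Big\{\frac1{\bar\mu-2},\ \frac{3\bar\vartheta}{2(\bar\vartheta-1)}\Big\}\ge\frac34\nu_5.
$$

If $\bar\mu\ge8/3$, then $1/(\bar\mu-2)\le3/2$, and the minimum equals $\nu_5$. This proves the claim.

**Upper bounds.** Write $p_3=\lambda^3-a_1\lambda^2+a_2\lambda-a_3$. By the Routh–Hurwitz criterion [8], a positive stable scalar problem must satisfy $a_1a_2>a_3$. For $\tau=0$ and $\omega=\bar\vartheta$, formula (4.4) gives

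$$
\begin{aligned}
w=0:&\quad a_1=\mu+\nu\gamma,&&a_2=\mu\nu+\bar\vartheta,&&a_3=\mu\bar\vartheta,\\
w=1:&\quad a_1=\mu+2\bar\vartheta-(\bar\vartheta-1)\nu\gamma,&&a_2=\bar\vartheta(1+2\mu)-(\bar\vartheta-1)\mu\nu,&&a_3=\mu\bar\vartheta.
\end{aligned}
$$

- For $M_{f_1}$ with $\mu=\bar\mu>2$, we have $a_1a_2-a_3=\mu\nu\,[\mu-(\mu-2)(\mu\nu+\bar\vartheta)]$. This is negative for every $\nu$ above the tabulated value.
- For $M_{f_3},M_{f_4}$ with $\bar\vartheta>1$, take $\mu=\bar\mu$ and the tabulated $\nu$. Then $a_2=t_1$ and $a_1=\bar\mu\bar\vartheta/t_1$, so $a_1a_2=a_3$.
- For $M_{f_5}$ with $\bar\vartheta>1$, take $\mu=1$ and $\nu=2\bar\vartheta/(\bar\vartheta-1)$. Then $a_1=1$ and $a_2=a_3=\bar\vartheta$.
- For $M_{f_5}$ with $\bar\mu>2$, take instead $\mu=\bar\mu$, $\nu=1/(\bar\mu-2)$, $\omega=0$ and $\tau=\bar\vartheta$. Then $p_3=(\lambda-\bar\vartheta)(\lambda^2+\mu\nu)$.

It remains to treat $M_{f_2}$ with $\bar\vartheta>1$, for which we use $m=2$. Put $\vartheta=\bar\vartheta$, $t=t_0$, $\lambda=\mathrm i\sqrt t$ and $J=R_0/\bar\mu$. The inequality $t\ge t_c$ is equivalent to $J\ge J_0$. Hence there are $v,p\in\mathbb C^2$ with

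$$
\|v\|^2=\vartheta,\qquad v^*p=\frac{\lambda-\vartheta}{1-\lambda},\qquad\|p\|^2=1+J.
$$

Let $y=p+v$ and $u=\lambda p+v$. The computation following (3.6), with $\tau=0$, gives

$$
y^*u=R_0(1+\lambda/\bar\mu),\qquad\|u\|^2=F_0(t_0)R_0.
$$

So $r=(1-\lambda/\bar\mu)u$ satisfies $y^*r>0$ and $\|r\|^2=F_0(t_0)\,y^*r$. For $\varepsilon>0$, the matrix

$$
N=\frac{rr^*}{y^*r}+\varepsilon\Big(I-\frac{yy^*}{\|y\|^2}\Big)
$$

is positive definite, with $Ny=r$ and $\|N\|\le F_0(t_0)+\varepsilon$. Take $\Lambda=\bar\mu I_2$, $G=N^{1/2}$, $H=v^*$ and $\widehat D=0$. Then $\Phi y=u$, and $(y,1)$ solves (2.4). This problem has an imaginary eigenvalue, and letting $\varepsilon\to0$ gives $\nu_*\le F_0(t_0)$. ∎

*Remark.* Problems with $\Lambda\prec I$ are covered by the sufficient condition for $\bar\mu=1$. If $\mathcal M\subset(0,\bar\mu]$ and $\bar\nu<\nu_*$, the compact set $\Omega$ lies in the open right half-plane. The real parts then have a positive lower bound that depends only on the data. For $M_d$ and $M_{f_2}$, the lower bound in [14] is $0$.

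We next derive explicit rectangles from (4.1). Let $r_-(\mu,\nu)\le r_+(\mu,\nu)$ be the eigenvalues of

$$
\begin{pmatrix}\mu&\sqrt{\mu\nu(\gamma-1)_+}\\ \sqrt{\mu\nu(\gamma-1)_+}&\nu\gamma\end{pmatrix},\qquad\gamma=\gamma(\mu).\tag{5.4}
$$

When $\gamma\le1$, which always holds for $k\ne1$, these are simply $\mu$ and $\nu\gamma$.

**Theorem 5.2.** *Suppose that $w=0$, or that $w=1$ and $\underline\vartheta=\bar\vartheta=1$, that is, $\widehat M_S=D+C\widehat S^{-1}C^T$. Put $(\underline\kappa,\bar\kappa)=(\underline\tau,\bar\tau)$ in the first case and $(1,1)$ in the second. Every $\lambda\in\Omega$ satisfies*

$$
\min\{\underline\kappa,\ \min r_-\}\le\operatorname{Re}\lambda\le\max\{\bar\kappa,\ \max r_+\},\qquad
(\operatorname{Im}\lambda)^2\le(1-w)\bar\omega+\bar\nu\chi,
$$

*where $\chi=\max\mu(1-\gamma(\mu))_+$ and the extrema are over $\mu\in\mathcal M$, $\nu\in[\underline\nu,\bar\nu]$.*

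*Proof.* The bounds hold for $\lambda\in\mathcal M\cup[\underline\kappa,\bar\kappa]$. For any other $\lambda\in\Omega$, take parameters as in (4.1) and put $\Delta=|\alpha-\lambda|^2+\beta^2$. If $\omega=0$, then $\tau\in[\underline\kappa,\bar\kappa]$, so (4.1) forces $\Delta=0$. Thus (4.1) gives

$$
\alpha-\lambda=\zeta(\lambda^*-\tau)\quad(w=0),\qquad\alpha-\lambda=\zeta(\lambda-1)\quad(w=1),\tag{5.5}
$$

with $\zeta\ge0$. Here $\zeta=0$ if $\Delta=0$. Otherwise $\zeta=\Delta/\omega$ for $w=0$, and $\zeta=\Delta\tau/(\omega|\lambda-1|^2)$ for $w=1$. So $\eta=\operatorname{Re}\lambda$ is a convex combination of $\operatorname{Re}\alpha$ and a point of $[\underline\kappa,\bar\kappa]$.

Suppose that $\eta$ is below the stated lower bound. Then the matrix (5.4) minus $\eta I$ is positive definite for all $\mu,\nu$. In particular $\eta<\mu$, and $0<\operatorname{Re}(\mu-\lambda)^{-1}\le(\mu-\eta)^{-1}$. By (2.3),

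$$
\nu\operatorname{Re}f_\lambda(\mu)\ge\nu\gamma-\frac{\mu\nu(\gamma-1)_+}{\mu-\eta}>\eta.
$$

Hence $\operatorname{Re}\alpha>\eta$, a contradiction. If $\eta$ is above the upper bound, negative definiteness gives in the same way

$$
\nu\operatorname{Re}f_\lambda(\mu)\le\nu\gamma+\frac{\mu\nu(\gamma-1)_+}{\eta-\mu}<\eta,
$$

again a contradiction.

Now let $s=\operatorname{Im}\lambda\ne0$. By (2.3), $\operatorname{Im}\alpha/s\le\bar\nu\chi/s^2$. For $w=1$, (5.5) gives $\operatorname{Im}\alpha/s=1+\zeta\ge1$. For $w=0$, it gives $\operatorname{Im}\alpha/s=1-\zeta$, while $\zeta\omega=\Delta\ge\zeta^2s^2$ gives $\zeta\le\bar\omega/s^2$. The bound on $s^2$ follows in both cases. ∎

When $w=1$ and $\widehat M_S=D+C\widehat S^{-1}C^T$, the matrices $M$ and $K$ share their last block row and column. In this case $M$ is a constraint preconditioner in the spirit of [10].

## 6. Examples

The following examples can be checked by hand.

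**Example 6.1.** Consider $M_{f_5}$ with $D=0$ and $\widehat M_S=C\widehat S^{-1}C^T$. Let the extreme eigenvalues of $M_A^{-1}A$ be $\frac12$ and $1$, and those of $\widehat S^{-1}S$ be $\frac12$ and $\frac32$. To three decimals, the rectangles are as follows.

| Bound | Real part | Modulus of imaginary part |
|---|---|---|
| [14, Theorem 4.1] | $[0.216,\ 3.478]$ | at most $0.760$ |
| Theorem 5.2 | $[0.375,\ 1.500]$ | at most $0.433$ |

The right endpoint $\frac32$ belongs to $\Omega$, because it is a root of $p_2$ for $\mu=1$, $\nu=\frac32$.

**Example 6.2.** Consider $M_{f_2}$ with all three blocks exact. The enclosure of [14] is

$$
0\le\operatorname{Re}\lambda\le1+\frac{\bar\omega}2+\sqrt{\frac{\bar\omega^2}4+\bar\omega},\qquad(\operatorname{Im}\lambda)^2\le1+\bar\omega.
$$

Here (3.1) forces $\beta=0$. So $\Omega$ consists of the roots of

$$
p_2=\lambda^2-\lambda+1,\qquad p_3=(\lambda-1)\big(\lambda^2-(1+\omega)\lambda+1\big),\qquad\omega\in[\underline\omega,\bar\omega]\subset[0,1].
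$$

It lies on the arc $\{e^{\mathrm i\phi}:|\phi|\le\pi/3\}$.

**Example 6.3.** The parameter $\beta$ cannot be omitted from (4.1). Consider $M_{f_2}$ with

$$
A=M_A=\widehat S=I_2,\quad\widehat M_S=1,\quad D=0,\quad B=\operatorname{diag}\big(\sqrt8,\ 1/\sqrt3\big),\quad C=\frac{(\sqrt{125},\ \sqrt{13})}{\sqrt{92}}.
$$

The tight data are $\mathcal M=\{1\}$, $[\underline\nu,\bar\nu]=[\frac13,8]$ and $\mathcal P=\{(0,\frac32)\}$. With $\beta=0$, equation (4.1) yields only the roots of

$$
\lambda^2-\lambda+\nu\qquad\text{and}\qquad\lambda^3-4\lambda^2+\tfrac{9-\nu}2\lambda-\tfrac32.
$$

By the Routh–Hurwitz criterion, these have positive real part for $0<\nu<33/4$. Nevertheless $\mathrm i$ is an eigenvalue of $M^{-1}K$. At $\lambda=\mathrm i$, eliminating $y$ from (2.4) leaves the condition

$$
(1-\mathrm i)^3\left[\frac{125}{92(7-\mathrm i)}+\frac{13}{92(-\frac23-\mathrm i)}\right]=-\frac{\mathrm i}2,
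$$

which holds because the bracket equals $(1+\mathrm i)/8$. For $\bar\mu=1$ and $\bar\vartheta=\frac32$, Theorem 5.1 gives the threshold $\nu_*=\frac72+2\sqrt3\approx6.96$, whereas (1.2) requires $\bar\nu\le2$.

## 7. Conclusions

For each of the eight preconditioners of Song and Huang, equation (4.1) gives the smallest eigenvalue enclosure that their spectral data permit, with no need for the restrictions (1.2).

Theorem 5.1 also yields a scaling rule. If $\widehat M_S\succeq D+C\widehat S^{-1}C^T$ and $2M_A\succeq A$, then all eight preconditioned matrices are positive stable for every SPD choice of $\widehat S$.

We have not found a closed form for the threshold of $M_{f_5}$ when $2<\bar\mu<8/3$ and $\bar\vartheta>1$, and we have not computed the thresholds for $\bar\mu<1$. For any given data in these ranges, Theorem 4.1 still characterizes positive stability.
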